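\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Unif}{\mathrm{Unif}}

\begin{document}
\title{A Short Proof of the Entropy Bound for Vector Quantization with Prescribed Uniform Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a bounded set with a measure-zero boundary and a lattice whose basic cell has the same volume, Ling and Li constructed periodic vector quantizers with error uniform over the set, and proved two upper bounds on their normalized entropy. In this paper, we give a short proof of their theorem. The construction is greedy, as theirs is, but its analysis reduces to one averaging inequality and one integral. The proof needs no condition on the boundary, so it covers bounded measurable sets, and it lowers the additive constant from $4$ to $2\log_2 e<2.89$ bits. We also show that, if the period lattice may be coarser, an error uniform over the $n$-ball can be obtained within $2.89$ bits of the entropy lower bound in every dimension.
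\end{abstract}

\section{Introduction}\label{sec:intro}

When the input of a lattice quantizer is uniform over a period, or is dithered, the error is uniform over a set that tiles space \cite{gray,zamir}. Many natural error shapes, such as balls of dimension at least two, do not tile. Motivated by differential privacy and machine learning, Ling and Li \cite{lingli} removed this restriction by introducing shift-periodic quantizers. They cut a basic cell $S$ into countably many quantization cells, which can be translated to form a prescribed set $A$ of the same volume. Their main result \cite[Theorem 11]{lingli} bounds the normalized entropy of two such quantizers in terms of the volumes of Minkowski differences.

The proof in \cite{lingli}, which is the only one we know of, removes pieces of $S$ one at a time, finding each piece by averaging over translations. Most of the work \cite[Appendix F]{lingli} goes into controlling the piece as a function of its \emph{index}. This takes four steps:
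\begin{enumerate}
\item a continuity argument and the intermediate value theorem, to give each piece an exactly prescribed volume;
\item an induction, with two cases, on the resulting quadratic recurrence;
\item Schur concavity of entropy, to pass to an explicit infinite distribution;
\item an estimate of the entropy of that distribution, treating its first terms and its tail separately.
\end{enumerate}

In this paper, we prove the theorem without any of these four steps. We keep the averaging and the greedy removal from \cite{lingli}, but we label each piece by the \emph{volume that remains} when it is removed. If volume $t$ remains, averaging gives a piece of volume at least $t^2/d$, where $d$ is the volume of $S-A$. Hence each unit of volume removed at that moment costs at most $\log(d/t^2)$ bits, and integrating over $t$ gives the bound.

The resulting statement (Theorem~\ref{thm:main}) contains both parts of \cite[Theorem 11]{lingli}, with a smaller constant and no assumption on boundaries. The version with finitely many cells \cite[Theorem 12]{lingli} follows in a few lines (Corollary~\ref{cor:finite}). The same argument also applies when the volume of $S$ is an integer multiple of that of $A$. For the $n$-ball, a sufficiently coarse lattice then reduces the gap of $1.617n+4$ bits in \cite[Corollary 13]{lingli} to $2.89$ bits (Corollary~\ref{cor:ball}).

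\subsection*{Other Related Works}

The idea of bounding the entropy of a greedy procedure by an integral over the remaining mass is not new. Compton, Katz, Qi, Greenewald and Kocaoglu used it for greedy minimum-entropy coupling \cite[Remark 1 and Section 4.2]{compton}, where it also replaced arguments based on majorization. Our contribution is to apply it to the averaging inequality of \cite{lingli}.

Ling and Li later obtained a prescribed uniform error by rejection sampling \cite[Theorem 6]{rsuq}, with a normalized entropy within $\log e$ bits of the lower bound. That quantizer relies on a sequence of random dithers shared by the encoder and the decoder, and on a basic cell containing $A$. It does not yield the theorem considered here, in which the quantizer is deterministic and the basic cell has the same volume as $A$.

Matching two sets of equal measure by countably many congruent pieces, up to null sets, goes back to Banach and Tarski \cite{banach}. Grabowski, M\'ath\'e and Pikhurko \cite{gmp} showed that finitely many measurable pieces and translations suffice for bounded sets of equal positive measure whose boundaries have upper box dimension less than $n$. None of the results mentioned in this section is used in our proofs.

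\subsection*{Notations}

All logarithms have base $2$, and $0\log(1/0):=0$. Let $H_b(p):=p\log\frac1p+(1-p)\log\frac1{1-p}$. We denote Lebesgue measure by $\mu$, the unit ball in $\R^n$ by $B_n$, and total variation distance by $\delta_{\mathrm{TV}}$. The Minkowski difference is $S-A:=\{\mathbf{s}-\mathbf{a}:\mathbf{s}\in S,\,\mathbf{a}\in A\}$.\footnote{If $S-A$ is not measurable, read $\mu(S-A)$ as its outer measure. The averaging in Appendix~\ref{app:dissect} is then over a measurable superset of that measure.}

\section{Shift-Periodic Quantizer}\label{sec:def}

We begin with the setting of \cite{lingli}. Fix an invertible $\G\in\R^{n\times n}$ and let $\Lambda:=\G\mathbb{Z}^n$. A \emph{basic cell} is a bounded measurable set $S$ whose translates $S+\lam$, $\lam\in\Lambda$, partition $\R^n$. For two basic cells $S,S'$, the sets $S\cap(S'+\lam)$ partition $S$, and their translates by $-\lam$ partition $S'$. Hence every basic cell has volume $|\det\G|$, and a $\Lambda$-periodic measurable function of $\x\sim\Unif(S)$ has the same distribution for every basic cell $S$.

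\smallskip
\begin{defn}
A \emph{shift-periodic quantizer} with generator matrix $\G$ is a measurable map $Q:\R^n\to\R^n$ with countable range, such that the error $\x-Q(\x)$ is bounded and $\Lambda$-periodic. The points $\mathbf{q}$ in its range are the \emph{reconstruction points}, and the sets $Q^{-1}(\mathbf{q})$ are the \emph{quantization cells}.
\end{defn}

\subsection{Error Distribution}

\begin{defn}
The \emph{error distribution} $\bar f_Q$ is the distribution of $\x-Q(\x)$ for $\x$ uniform over a basic cell.
\end{defn}
\smallskip

Since the error is periodic, the choice of the basic cell does not matter.

\subsection{Normalized Entropy}

If $S$ is a basic cell, then so is $Q^{-1}(S)$, since it is bounded and $Q^{-1}(S)+\lam=Q^{-1}(S+\lam)$.

\smallskip
\begin{defn}
The \emph{normalized entropy} is $\bar H(Q):=H(Q(\x))-\log|\det\G|$, where $\x\sim\Unif(Q^{-1}(S))$.
\end{defn}
\smallskip

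Here $Q(\x)$ takes each value $\mathbf{q}\in S$ with probability $\mu(Q^{-1}(\mathbf{q}))/|\det\G|$. Therefore
\begin{equation}\label{eq:ent}
\bar H(Q)=\mathbb{E}\bigg[\log\frac{1}{\mu(Q^{-1}(Q(\x)))}\bigg].
\end{equation}
The function inside the expectation is periodic, so \eqref{eq:ent} holds for $\x$ uniform over any basic cell.

\section{Main Results}\label{sec:main}

In this section, we prove the theorem of Ling and Li. It is convenient to measure the pieces of a dissection by their volumes, without normalizing them to probabilities.

\smallskip
\begin{defn}
Let $S,A\subseteq\R^n$ be bounded measurable sets. A \emph{dissection of $S$ onto $A$} consists of countably many measurable pieces $T_i$ (possibly empty) and shifts $\z_i\in\R^n$, such that the $T_i$ are disjoint subsets of $S$ covering almost all of $S$, and the $T_i-\z_i$ are disjoint subsets of $A$ covering almost all of $A$. Its \emph{cost} is
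\[
C:=\sum_i\mu(T_i)\log\frac{1}{\mu(T_i)}.
\]
\end{defn}
\smallskip

Only finitely many terms are negative, so the sum is well defined. As in \cite{lingli}, a dissection of a basic cell gives a quantizer by mapping $T_i$ to $\z_i$ and extending periodically. The verification is in Appendix~\ref{app:extend}.

\smallskip
\begin{prop}\label{prop:extend}
Suppose a basic cell $S$ of $\G\mathbb{Z}^n$ has a dissection onto $A$ with cost $C$. Then some shift-periodic quantizer $Q$ with generator matrix $\G$ has $\bar f_Q=\Unif(A)$ and $\bar H(Q)\le C/\mu(S)$.
\end{prop}
\smallskip

The next lemma supplies a dissection of low cost. Its proof, in Appendix~\ref{app:dissect}, is the argument outlined in the introduction.

\smallskip
\begin{lem}\label{lem:dissect}
Let $S,A\subseteq\R^n$ be bounded measurable sets with $\mu(S)=\mu(A)=m>0$. There is a dissection of $S$ onto $A$ with cost
\[
C\le m\log\frac{e^2\mu(S-A)}{m^2}.
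\]
\end{lem}
\smallskip

We can now state the main theorem. A set with a measure-zero boundary is measurable and $2\log e<4$, so it implies \cite[Theorem 11]{lingli}.

\smallskip
\begin{thm}\label{thm:main}
Let $S$ be a basic cell of $\G\mathbb{Z}^n$, and let $A\subseteq\R^n$ be bounded and measurable with $\mu(A)=\mu(S)$. There are shift-periodic quantizers $Q_1,Q_2$, both with generator matrix $\G$ and error distribution $\Unif(A)$, satisfying the following.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:q1}
\bar H(Q_1)\le\log\frac{\mu(S-A)}{(\mu(A))^2}+2\log e.
\end{equation}
\item Writing $p:=\mu(S\setminus A)/\mu(A)$, we have
\begin{equation}\label{eq:q2}
\bar H(Q_2)\le H_b(p)+p\left(\log\frac{\mu((S\setminus A)-(A\setminus S))}{\mu(S\setminus A)}+2\log e\right)-\log\mu(A),
\end{equation}
where the middle term is $0$ if $p=0$.
\end{enumerate}
\end{thm}
\smallskip
\begin{IEEEproof}
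For the first claim, apply Proposition~\ref{prop:extend} to the dissection of $S$ onto $A$ in Lemma~\ref{lem:dissect}.

For the second claim, let $V:=\mu(A)$ and $\hat d:=\mu((S\setminus A)-(A\setminus S))$. Take $S\cap A$ as one piece, with shift $\mathbf{0}$. If $p=0$, this is already a dissection of $S$ onto $A$, with $C/V=-\log V$. Otherwise, complete it by applying Lemma~\ref{lem:dissect} to $S\setminus A$ and $A\setminus S$, which both have volume $pV$. The total cost satisfies
\[
\frac CV\le(1-p)\log\frac{1}{(1-p)V}+p\log\frac{e^2\hat d}{(pV)^2}
=H_b(p)+p\log\frac{e^2\hat d}{pV}-\log V.
\]
In both cases, Proposition~\ref{prop:extend} gives \eqref{eq:q2}.
\end{IEEEproof}
\medskip

Stopping the construction early gives finitely many cells per period and an approximately uniform error. This recovers \cite[Theorem 12]{lingli}. The proof is in Appendix~\ref{app:finite}.

\smallskip
\begin{cor}\label{cor:finite}
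Let $S,A,\G$ be as in Theorem~\ref{thm:main}, and let $k$ be an integer. In each case below, there is a shift-periodic quantizer $Q$ with generator matrix $\G$ and at most $k$ reconstruction points in any basic cell, with the stated properties.
\begin{enumerate}
\item If $k\ge1$, then $Q$ satisfies the bound \eqref{eq:q1}, and
\[
\delta_{\mathrm{TV}}(\bar f_Q,\Unif(A))\le\frac{d}{d+k\mu(A)},\qquad d:=\mu(S-A).
\]
\item If $k\ge2$ and $\mu(S\setminus A)>0$, then $Q$ satisfies the bound \eqref{eq:q2}, and
\[
\delta_{\mathrm{TV}}(\bar f_Q,\Unif(A))\le\frac{\hat d}{\hat d+(k-1)\mu(A\setminus S)},\qquad \hat d:=\mu((S\setminus A)-(A\setminus S)).
\]
\end{enumerate}
\end{cor}
\smallskip

If $\mu(S\setminus A)=0$, the lattice quantizer with cell $S$ already has error distribution $\Unif(A)$ and satisfies \eqref{eq:q2}.

\section{Quantizers with Error Uniform over $n$-Balls}\label{sec:ball}

In this section, we give a further application of the same argument. Every shift-periodic quantizer with error distribution $\Unif(A)$ has $\bar H(Q)\ge-\log\mu(A)$ \cite[Proposition 9]{lingli}. For $A=B_n$, the upper bound in \cite[Corollary 13]{lingli} exceeds this by $1.617n+4$ bits. The linear term arises because $S-B_n$ is much larger than $S$ when $S$ is a cube of volume $\mu(B_n)$. We can avoid it by dissecting a large cube onto many copies of the ball. The proof of the following result is in Appendix~\ref{app:copies}.

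\smallskip
\begin{thm}\label{thm:copies}
Let $S$ be a basic cell of $\G\mathbb{Z}^n$, and let $A\subseteq\R^n$ be bounded and measurable, with $\mu(S)=N\mu(A)$ for a positive integer $N$. Some shift-periodic quantizer $Q$ with generator matrix $\G$ has $\bar f_Q=\Unif(A)$ and
\[
\bar H(Q)\le-\log\mu(A)+\log\frac{\mu(S-A)}{\mu(S)}+2\log e.
\]
\end{thm}
\smallskip

\begin{cor}\label{cor:ball}
Let $A=B_n$, or any bounded measurable subset of $\R^n$ with positive volume. For a sufficiently coarse cubic lattice depending on $A$, there is a shift-periodic quantizer $Q$ with $\bar f_Q=\Unif(A)$ and
\[
\bar H(Q)\le-\log\mu(A)+2.89\ \mathrm{bits}.
\]
\end{cor}
\smallskip
\begin{IEEEproof}
Choose $\rho$ with $A\subseteq[-\rho,\rho]^n$. Apply Theorem~\ref{thm:copies} with $\G=L\mathbf{I}$ and $S=[0,L)^n$, where $L^n=N\mu(A)$. Then $\mu(S-A)/\mu(S)\le(1+2\rho/L)^n$, which tends to $1$ as $N\to\infty$. Since $2\log e<2.89$, any large enough $N$ works.
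\end{IEEEproof}
\smallskip

For $n=2,3$, the examples in \cite[Section IV]{lingli} have smaller gaps than this general bound.

\section{Conclusion and Discussions}

We gave a short proof of the entropy bounds of Ling and Li. A single inequality, between the volume of a piece and the volume remaining, shows both that the pieces exhaust the basic cell and that their entropy is small.

We do not know whether $2\log e$ is the best constant in Theorem~\ref{thm:main}. The optimal normalized entropy for the ball, and the conjectures in \cite{lingli} on the best lattices for $n=2,3$, are not settled here.

\appendices

\section{Proof of Proposition \ref{prop:extend}}\label{app:extend}

For $\x\in S$ and $\lam\in\Lambda$, define
\begin{equation}\label{eq:Q}
Q(\x+\lam):=\begin{cases}\z_i+\lam&\text{if }\x\in T_i,\\ \lam&\text{if }\x\text{ lies in no piece.}\end{cases}
\end{equation}
This map is measurable with countable range. Its error is periodic and lies in the bounded set $A\cup S$. Let $\x\sim\Unif(S)$, so that the second case has probability zero. For measurable $E\subseteq\R^n$,
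\begin{equation}\label{eq:err}
\mathbb{P}(\x-Q(\x)\in E)=\frac{1}{\mu(S)}\sum_i\mu((T_i-\z_i)\cap E)=\frac{\mu(A\cap E)}{\mu(A)}.
\end{equation}
If $\x\in T_i$, then the quantization cell of $\x$ contains $T_i$. Hence \eqref{eq:ent} gives $\bar H(Q)\le C/\mu(S)$.

\section{Proof of Lemma \ref{lem:dissect}}\label{app:dissect}

Let $d:=\mu(S-A)$, which is positive and finite. Start with $S_1:=S$ and $A_1:=A$. Given measurable $S_i\subseteq S$ and $A_i\subseteq A$ of the same volume $r_i$, Tonelli's theorem gives
\begin{equation}\label{eq:avg}
\int_{\R^n}\mu(S_i\cap(A_i+\z))\,\mathrm{d}\z=\int_{S_i}\mu(\x-A_i)\,\mathrm{d}\x=r_i^2.
\end{equation}
The integrand on the left vanishes outside $S-A$. Hence there is a $\z_i$ for which $T_i:=S_i\cap(A_i+\z_i)$ satisfies
\begin{equation}\label{eq:key}
\mu(T_i)\ge r_i^2/d.
\end{equation}
Continue with $S_{i+1}:=S_i\setminus T_i$ and $A_{i+1}:=A_i\setminus(T_i-\z_i)$, which both have volume $r_{i+1}=r_i-\mu(T_i)$.

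The $T_i$ are disjoint subsets of $S$, so $\mu(T_i)\to0$, and \eqref{eq:key} forces $r_i\to0$. Thus we have a dissection of $S$ onto $A$, and the intervals $(r_{i+1},r_i]$ partition $(0,m]$. The $i$-th interval has length $\mu(T_i)$, and every $t$ in it satisfies $\mu(T_i)\ge t^2/d$ by \eqref{eq:key}. Therefore
\[
C=\sum_i\int_{r_{i+1}}^{r_i}\log\frac{1}{\mu(T_i)}\,\mathrm{d}t
\le\int_0^m\log\frac{d}{t^2}\,\mathrm{d}t
=m\log\frac{e^2d}{m^2}.
\]

\section{Proof of Corollary \ref{cor:finite}}\label{app:finite}

In the notation of Appendix~\ref{app:dissect}, whenever $r_{i+1}>0$, \eqref{eq:key} gives
\[
\frac1{r_{i+1}}-\frac1{r_i}=\frac{\mu(T_i)}{r_ir_{i+1}}\ge\frac1d.
\]
Summing over $i\le k$ yields $r_{k+1}/m\le d/(d+km)$, which also holds if $r_{k+1}=0$.

For the first claim, modify $Q_1$ by mapping all of $S_{k+1}+\lam$ to $\z_k+\lam$, for each $\lam\in\Lambda$. The range now lies in at most $k$ cosets of $\Lambda$, each of which meets a basic cell exactly once. Every $T_i$ is still contained in a single quantization cell, so the entropy bound in Appendix~\ref{app:extend} still holds. For $\x\sim\Unif(S)$, the error changes with probability at most $r_{k+1}/m$, which bounds the total variation distance.

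For the second claim, modify $Q_2$ in the same way after $k-1$ steps of the dissection of $S\setminus A$ onto $A\setminus S$. The piece $S\cap A$ accounts for at most one more coset. Here $m=\mu(A\setminus S)\le\mu(S)$, so the error changes with probability at most $r_k/\mu(S)\le r_k/m\le\hat d/(\hat d+(k-1)m)$.

\section{Proof of Theorem \ref{thm:copies}}\label{app:copies}

Let $d:=\mu(S-A)$. Run the procedure in Appendix~\ref{app:dissect} with $N$ separate copies of $A$, whose remaining parts have total volume $r_i=\mu(S_i)$. At step $i$, let $A_i$ be the remaining part of a copy with $\mu(A_i)\ge r_i/N$, and remove $T_i-\z_i$ from that copy only. The integral in \eqref{eq:avg} is now at least $r_i^2/N$, so we obtain \eqref{eq:key} with $Nd$ in place of $d$. As before, $r_i\to0$, and
\[
\frac{1}{\mu(S)}\sum_i\mu(T_i)\log\frac1{\mu(T_i)}\le\log\frac{e^2Nd}{(\mu(S))^2}=\log\frac{e^2d}{\mu(S)\mu(A)}.
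\]
Define $Q$ by \eqref{eq:Q}. By \eqref{eq:ent}, the left-hand side above is an upper bound on $\bar H(Q)$. The sets $T_i-\z_i\subseteq A$ cover almost every point of $A$ exactly $N$ times. Hence the sum in \eqref{eq:err} equals $N\mu(A\cap E)$, and since $\mu(S)=N\mu(A)$, the error distribution is $\Unif(A)$.

\end{document}
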